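# The Limits of Domain Reduction in Lifted Marginal MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting rules speed up inference in Markov logic networks by shrinking the domains of logical variables. For marginal MAP (MMAP), Sharma et al. (2018) showed that every *Single Occurrence for MAX* (SOM) class has an extreme solution. They reduce its domain to one constant under a further condition, SOM-R: the class occurs in all latent predicates or in none. We show how far one can go without this condition.

(1) Suppose that every class is SOM, the formulas are part of the input, weights and domain sizes are in binary, and the objective is wanted to $b$ bits. We classify MMAP by the family of argument sets of the latent predicates. A chain of $d$ sets gives a problem complete for $\mathrm{NP}^{\mathrm C_d\mathrm P}$, where $\mathrm C_d\mathrm P$ is level $d$ of the counting hierarchy. Every other family gives a NEXP-hard problem. Unless the counting hierarchy collapses, only the SOM-R families reduce to ground MMAP in polynomial time.

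(2) For rules that treat formulas as black boxes and add no MAX atoms, we prove unconditional bounds for a SOM class of size $m$. An exact rule must keep all $m$ constants in the worst case. For accuracy $b\ge C\log m$ bits, with $C$ an absolute constant and at most $b$ latent ground atoms outside the class, $\Theta(\min\{m,\sqrt{mb}\})$ constants are necessary and sufficient.

## 1 INTRODUCTION

A Markov logic network (MLN) describes a large graphical model by a few weighted formulas. Lifted inference tries to answer queries without building that model (de Salvo Braz et al., 2005; Jha et al., 2010). The strongest lifting rules remove the domain altogether. For MAP inference, Mittal et al. (2014) showed that one constant suffices for any class of variables that occurs at most once per formula.

Sharma et al. (2018) carried this idea to MMAP, where the latent (SUM) predicates are summed out before the query (MAX) predicates are maximized. Their two theorems have different hypotheses. Extreme solutions exist for every SOM class, but domain reduction is proved only for SOM-R classes. This leaves open whether a better rule could handle all SOM classes and, if not, how many constants must remain.

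Earlier lower bounds do not settle these questions. Ground MMAP is $\mathrm{NP}^{\mathrm{PP}}$-complete (Park, 2002). The hard theories of Jaeger (2015), Beame et al. (2015) and Kuang et al. (2025) use several variables of one class in a formula, which single occurrence forbids. Cozman and Mauá (2018) study marginal inference in relational Bayesian networks and plate models, with unary and binary domain sizes, and obtain classes such as PP, PSPACE and PEXP. The closest structural result is that of Obermeyer et al. (2019), who separate nested from crossing plates. In their models each copy of a factor has its own table, and nested plates are the tractable case. In an MLN all copies are identical, and we ask for time polynomial in the logarithm of their number.

Our first contribution classifies theories in which every class is SOM, with formulas in the input, numbers in binary and $b$-bit accuracy (Theorem 1). Each additional nested argument set among the latent predicates costs exactly one level of the counting hierarchy. Two incomparable argument sets make the problem NEXP-hard. So no weaker condition on these sets can replace SOM-R in a polynomial-time reduction to ground MMAP, unless the hierarchy collapses (Corollary 1).

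Our second contribution counts the constants needed by black-box rules that add no MAX atoms (Theorem 2). For exact inference, not even one constant can be saved in general. For $b$ bits of accuracy, every SOM class can be reduced from $m$ to $O(\sqrt{m(b+h)})$ constants, where $h$ is the number of latent ground atoms outside the class. This rule uses one preliminary solver call on a one-constant network. It is optimal up to a constant factor when $h=b\ge C\log m$.

## 2 BACKGROUND

**Markov Logic:** An MLN is a finite set of quantifier-free formulas $f_i$ with weights $w_i$. Each satisfied grounding of $f_i$ multiplies the weight of a world by $2^{w_i}$. Using base 2 only rescales the weights, and all logarithms are to this base. Formulas contain no constants, functions or equality. No atom repeats a variable, and domains are nonempty. Variables that share a predicate position have the same domain. The transitive closure of this relation divides the variables into *classes*.

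**Marginal MAP:** The predicates are split into MAX predicates $\mathcal Q$ and SUM predicates $\mathcal S$. For an assignment $q$ to the ground MAX atoms, $W(q)$ is the total weight of the worlds extending $q$. Let $W^*=\max_qW(q)$. For an integer $b\ge1$, we call $q$ *$b$-optimal* if $W(q)\ge(1-2^{-b})W^*$.

**Complexity Classes:** The counting hierarchy consists of $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{d+1}\mathrm P=\mathrm{PP}^{\mathrm C_d\mathrm P}$. We use two known facts.

- A language is in $\mathrm{NP}^{\mathrm C_d\mathrm P}$ iff it is defined from a polynomial-time predicate by one existential quantifier followed by $d$ majority quantifiers, all over strings of polynomial length (Wagner, 1986; Torán, 1991).
- $\mathrm{PP}^{\mathrm{PH}}\subseteq\mathrm P^{\mathrm{PP}}$, relative to every oracle (Toda, 1991).

We write SBEXP for the exponential-time analogue of the approximate counting class SBP (Böhler et al., 2006). A promise problem is in SBEXP if some nondeterministic machine running in time $2^{\mathrm{poly}}$ has at least $2^\rho$ accepting paths on yes-instances and at most $2^\rho/2$ on no-instances. Here $\rho\ge0$ is an integer computable in binary from the input in polynomial time. Taking $\rho=0$ shows that SBEXP contains NEXP.

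**Preliminaries:** The following notions are from Sharma et al. (2018). A class is *SOM* if each formula contains at most one of its variables and the class occurs in some MAX predicate. It is *SOM-R* if, in addition, it occurs in all SUM predicates or in none. An assignment $q$ is *extreme* for a class if the value of an atom does not depend on its argument from that class. We call $q$ *constant* if it is extreme for all classes.

The first part of the next lemma is their Theorem 1. We include a proof because we need all classes at once.

**Lemma 1.** *For each SOM class, some MMAP solution is extreme. If every class is SOM, some MMAP solution is constant.*

*Proof.* Let the class have $m$ constants. Write $q=(q_0,q_1,\dots,q_m)$, where $q_j$ assigns the atoms containing constant $j$ and $q_0$ assigns the rest. Sum out the SUM atoms of each constant, and let $s$ assign the other SUM atoms. By single occurrence there are nonnegative functions $g_0,g$ with
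$$W(q)=\sum_sg_0(q_0,s)\prod_{j=1}^mg(q_0,q_j,s).$$
Hölder's inequality gives $W(q)\le\prod_jW(q_0,q_j,\dots,q_j)^{1/m}$. So copying some $q_j$ to all constants does not decrease $W$. Copying preserves extremeness for other classes, so we can treat the classes in turn. ∎

## 3 THE COMPLEXITY OF MMAP BEYOND SOM-R

### 3.1 Motivation

In this section every class is SOM. Let $V$ be the set of classes.

**Definition 1.** (Latent Pattern) The *scope* of a predicate is the set of classes among its arguments. The *latent pattern* of an MLN is the family of scopes of its SUM predicates. A pattern is a *chain* if inclusion orders it totally.

All classes are SOM-R exactly when the pattern has at most one member. For example, Sharma et al. use the predicates $\mathit{Frnds}(X,Y)$, $\mathit{Parent}(Z,X)$ and $\mathit{Knows}(Z,Y)$, with only $\mathit{Parent}$ latent. This pattern has one member. Adding a latent attribute of $Z$ gives a chain of two sets. Making $\mathit{Knows}$ latent gives two incomparable sets.

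We write domain sizes in binary, so that a polynomial-time algorithm can rescale weights by them but cannot list the constants.

**Definition 2.** (MMAP for a Pattern) Fix $V$ and a family $\mathcal H$ of subsets of $V$. An instance of $\mathrm{MMAP}(\mathcal H)$ consists of:

- an MLN with classes $V$, all SOM, whose SUM predicates have scopes in $\mathcal H$;
- its rational weights and domain sizes, and a rational $\theta$, all in binary;
- an accuracy $b$ in unary.

The answer is yes if $W^*\ge2^\theta$ and no if $W^*\le(1-2^{-b})2^\theta$. One of the two is promised to hold.

This problem belongs to a class of languages if some language in the class separates its yes-instances from its no-instances. Hardness refers to polynomial-time many-one reductions that respect the promise. Our lower bounds therefore also hold for exact inference.

**Theorem 1.**

*(a) If $\mathcal H$ is a chain of $d\ge0$ sets, $\mathrm{MMAP}(\mathcal H)$ is complete for $\mathrm{NP}^{\mathrm C_d\mathrm P}$.*

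*(b) If $\mathcal H$ is not a chain, $\mathrm{MMAP}(\mathcal H)$ is complete for SBEXP, and hence NEXP-hard.*

*(c) If $V$ and a chain $\mathcal H$ are part of the input, the problem is PSPACE-complete.*

The cases $d=0$ and $d=1$ give NP and $\mathrm{NP}^{\mathrm{PP}}$, the complexities of ground MAP and ground MMAP. We first evaluate the objective for chains, then prove hardness for chains, and finally treat the other patterns.

### 3.2 Evaluating Chains

Let $\mathcal H=\{I_1\subsetneq\dots\subsetneq I_d\}$ with $d\ge1$, and put $I_0=\emptyset$. Let $m_i$ be the product of the domain sizes in $I_i\setminus I_{i-1}$. Fix a constant $q$, and let $s_i$ give one truth value to each SUM predicate of scope $I_i$.

The *level* of a formula is the least $i\ge1$ such that $I_i$ contains the scopes of all its SUM predicates. Multiply the weight of each level-$i$ formula by its number of groundings, and divide by $m_1\cdots m_i$. Let $\phi_i(q,s_1,\dots,s_i)$ be the product of the potentials of the level-$i$ formulas under these weights.

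**Lemma 2.** *Put $Z_{d+1}=m_{d+1}=1$ and*
$$Z_i(q,s_1,\dots,s_{i-1})=\sum_{s_i}\phi_i(q,s_1,\dots,s_i)\,Z_{i+1}(q,s_1,\dots,s_i)^{m_{i+1}}.\tag{1}$$
*Then $W(q)=Z_1(q)^{m_1}$.*

*Proof.* This is repeated inversion elimination (de Salvo Braz et al., 2005). The groundings of $I_1,\dots,I_d$ form a forest under restriction. It has $m_1$ roots, and a node at level $i<d$ has $m_{i+1}$ children. Since $q$ is constant, a ground formula of level $i$ depends only on the SUM atoms at one level-$i$ node and its ancestors. These formulas contribute $\phi_i$ per node. Given the atoms at a node and its ancestors, the subtrees of its children are independent and have equal sums. ∎

**Lemma 3.** *For fixed $d$, $\log Z_i$ can be computed within $2^{-p}$, in time polynomial in $p$ and the input length, with an oracle in $\mathrm C_{d-i+1}\mathrm P$. For unbounded $d$, it can be so computed in polynomial space.*

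*Proof.* We descend on $i$, starting from $\log Z_{d+1}=0$. Let $O\in\mathrm C_{d-i}\mathrm P$ be the oracle for level $i+1$. Request $\log Z_{i+1}$ to $p+4+\lceil\log m_{i+1}\rceil$ binary places. This yields a multiple $\lambda(s)$ of $2^{-p-4}$ within $2^{-p-2}$ of the logarithm of the term $s_i=s$ in (1). These numbers have polynomially many bits, so binary search with an $\mathrm{NP}^O$ oracle finds $\lambda^*=\max_s\lambda(s)$.

Let $n$ be the length of $s$. Compute a nonnegative integer $a(s)$ within 1 of $2^{\lambda(s)-\lambda^*+n+p+3}$. One of these real numbers equals $2^{n+p+3}$, so rounding changes their sum by a relative error of at most $2^{-p-3}$. The sum $\sum_sa(s)$ is a $\#\mathrm P^O$ function, and binary search with a $\mathrm{PP}^O$ oracle finds it. Together with $\lambda^*$, it gives $\log Z_i$ within $2^{-p}$.

For unbounded $d$, find the maximum and the sum by looping over $s$. The recursion has depth $d$. The precision grows by $4+\lceil\log m_{i+1}\rceil$ at each level, so the space is polynomial. ∎

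### 3.3 Hardness for Chains

#### 3.3.1 Allowing Hard Constraints

**Objective:** Replace weights by constraints, so that $W(q)$ counts satisfying assignments.

A *constraint* is either a hard formula, or a Boolean circuit whose inputs are predicates with scopes inside some $I\in\mathcal H$. It must hold for all groundings.

**Lemma 4.** *Instances with $\theta\ge0$ that are given by constraints reduce to $\mathrm{MMAP}(\mathcal H)$.*

*Proof.* For each gate of a circuit, add a SUM predicate of scope $I$ and a hard formula defining it. Also assert the output gate. Gate values are determined, so the counts are unchanged.

Let $\alpha$ be the number of ground SUM atoms, which has polynomially many bits. Replace each hard formula $f$ by $\neg f$ with weight $-(\alpha+b+1)$. Every $W(q)$ increases by at most $2^{-b-1}$. The answer is therefore preserved with accuracy $b+1$.

Finally, add a MAX predicate of scope $V$ and a formula of weight zero mentioning every predicate. This makes the classes the intended ones and makes each of them SOM. ∎

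Lemmas 1 and 2 also hold for constraints, with $\phi_i$ the indicator of the level-$i$ constraints.

#### 3.3.2 Testing a Claimed Count

**Objective:** Build a sum that is largest exactly when a claimed count is right.

The problem we reduce from is given by a circuit $R$ on $d+1$ blocks of $\ell$ bits and thresholds $t_0,\dots,t_{d-1}$. Put $N=2^\ell$ and $t_d=1$. A *node of depth $j$* is a sequence $u$ of $j+1$ blocks. Define
$$\kappa(u)=\begin{cases}R(u),&j=d,\\ \#\{s\in\{0,1\}^\ell:\kappa(us)\ge t_{j+1}\},&j<d.\end{cases}$$
The question is whether $\kappa(u)\ge t_0$ for some $u$ of depth 0.

For fixed $d$, majority thresholds make this problem $\mathrm{NP}^{\mathrm C_d\mathrm P}$-hard. For unbounded $d$, thresholds 1 and $N$ express quantified Boolean formulas, so it is PSPACE-hard (Stockmeyer and Meyer, 1973). By adding unused bits and scaling $t_0,\dots,t_{d-1}$, we may assume $\ell\ge\max\{d,5\}$.

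A *claim* is a pair $(u,c)$ with $c\in\{0,\dots,N\}$. It is *true* if $c=\kappa(u)$. A pair of claims is true if both are. We score a claim by its squared error, an idea also used to elicit counts in rational proofs (Azar and Micali, 2012). The square needs two claims from the next depth. A selector bit, as in Stockmeyer and Meyer's reduction, keeps the number of claims from doubling at each level.

Propositional MAX predicates encode a depth-0 claim. Let $\Gamma_0$ consist of two copies of it. For $1\le i\le d$, the SUM predicates of scope $I_i$ encode a selector bit, a pair $\Gamma_i$ of depth-$i$ claims, and an integer $z$. Let $(u,c)$ be the member of $\Gamma_{i-1}$ chosen by the selector. The level-$i$ constraint requires
$$\Gamma_i=\big((us',c'),(us'',c'')\big)$$
for some blocks $s',s''$ and some $c',c''\in\{0,\dots,N\}$. It also requires
$$0\le z<\omega:=N^2-(N\beta'-c)(N\beta''-c),\tag{2}$$
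where $\beta'=[c'\ge t_i]$ and $\beta''=[c''\ge t_i]$. Here $[\cdot]$ denotes an indicator. Note that $0\le\omega\le2N^2$.

Level 1 further requires the MAX claim to satisfy $t_0\le c\le N$. Level $d$ further requires $\Gamma_d$ to be true, which takes two evaluations of $R$. All these constraints are circuits of polynomial size.

For each $i\ge2$, give one class in $I_i\setminus I_{i-1}$ the domain size $m=N^4$. Give all other classes size 1. Then $m_1=1$, and $Z_i$ depends only on $\Gamma_{i-1}$.

To normalize, put $K=2N^4$, $a_d=1$, $a_i=1+ma_{i+1}$ and $B_i=Z_i/K^{a_i}$. Put $A_i=B_{i+1}^m$ for $i<d$, and $A_d(\Gamma)=[\Gamma\text{ is true}]$. Summing over $z$ turns (1) into
$$B_i(\Gamma)=\frac1K\sum_{(u,c)\in\Gamma}\ \sum_{s',s'',c',c''}\omega\,A_i\big((us',c'),(us'',c'')\big),\tag{3}$$
where the outer sum has two terms even if the two claims coincide.

**Lemma 5.** *If $A_i$ is replaced by the indicator of truth, the right side of (3) equals*
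$$1-\frac1{2N^2}\sum_{(u,c)\in\Gamma}(\kappa(u)-c)^2.\tag{4}$$

*Proof.* Only $c'=\kappa(us')$ and $c''=\kappa(us'')$ contribute. For these values, $\sum_{s'}(N\beta'-c)=N(\kappa(u)-c)$, and likewise for $s''$. The inner sum of (3) is therefore $N^4-N^2(\kappa(u)-c)^2$. ∎

#### 3.3.3 Removing False Claims

**Objective:** Show that the $m$-th power supplied by the domain turns the score (4) back into an indicator.

**Lemma 6.** *If $\Gamma_0$ is true, then $B_1(\Gamma_0)\ge1$. Otherwise $B_1(\Gamma_0)\le1-1/(4N^2)$.*

*Proof.* Let $\varepsilon_i=(16N^6)^{d-i}e^{-N^2/4}$. Since $\ell\ge\max\{d,5\}$, we have $d(6\ell+4)\le4^\ell/4$. Hence $\varepsilon_i\le1$ for $0\le i\le d$. We show by descending induction that
$$0\le A_i(\Gamma)-[\Gamma\text{ is true}]\le\varepsilon_i\qquad(1\le i\le d).\tag{5}$$
This is clear for $i=d$. Suppose it holds for $i$.

The coefficients in (3) are nonnegative and sum to at most $2(N+1)^2\le8N^2$. So $B_i$ exceeds (4) by an amount between 0 and $\eta=8N^2\varepsilon_i$. We have $m\eta=\varepsilon_{i-1}/2\le1/2$, and in particular $\eta\le1/(4N^2)$.

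- If $\Gamma$ is true, then $1\le B_i\le1+\eta$. Hence $1\le B_i^m\le1+2m\eta=1+\varepsilon_{i-1}$.
- If $\Gamma$ is false, then $0\le B_i\le1-1/(2N^2)+\eta\le1-1/(4N^2)$. Hence $B_i^m\le e^{-N^2/4}\le\varepsilon_{i-1}$.

For $i\ge2$ this proves (5) at level $i-1$. For $i=1$ it proves the lemma. ∎

The constructed instance thus has the right answer for $\theta=a_1(4\ell+1)$ and $b=2\ell+2$. Its length is polynomial even when $d$ is unbounded.

### 3.4 Patterns That Are Not Chains

**Lemma 7.** *If $\mathcal H$ contains two incomparable sets, $\mathrm{MMAP}(\mathcal H)$ is SBEXP-hard.*

*Proof.* Call the sets $I$ and $I'$. Choose classes $X\in I\setminus I'$ and $Y\in I'\setminus I$, and give all other classes size 1. We can now use unary SUM predicates on $X$ and on $Y$.

*From computations to cliques.* Let the machine have $J$ accepting paths. Take its exponential-size Cook–Levin tableau, with each nondeterministic choice recorded in the head cell and the final configuration repeated. Accepting paths correspond bijectively to fillings in which every $2\times3$ window is legal at its position.

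Let $N\ge2$ be the number of window positions and $c\ge2$ the constant number of window contents. Form a graph on the $n=cN$ pairs (position, content). Two vertices are adjacent if their positions differ, both are legal, and they agree on their overlap. This graph has exactly $J$ cliques of size $N$. Adjacency is decided by a polynomial-size circuit.

*From cliques to an MLN.* We use non-incidence between vertices and edges, as Peeters (2003) did for maximum edge bicliques. Let $E$ be the set of ordered pairs of equal or adjacent vertices. The predicates on $X$ are constrained to encode a vertex, and those on $Y$ a member of $E$. One hard formula says that the vertex at $X$ differs from both vertices at $Y$. Put
$$r=2(c-1),\qquad\gamma=(n-N)^rN^2,\qquad m=\gamma(n+3).$$
Give $X$ size $rm$ and $Y$ size $m$. Let $\nu(U)$ count the sequences in $E^m$ whose set of vertices is exactly $U$. The number of models is
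$$W^*=\sum_U(n-|U|)^{rm}\,\nu(U).$$

On $[0,n]$, the function $(n-x)^rx^2$ has its unique maximum $\gamma$ at $x=2n/(r+2)=N$. Also $|E\cap U^2|\le|U|^2$, with equality only for cliques. So if $U$ is not an $N$-clique, the integer $(n-|U|)^r|E\cap U^2|$ is at most $\gamma-1$. Since $\nu(U)\le|E\cap U^2|^m$, all such sets together contribute at most
$$2^n(\gamma-1)^m\le2^ne^{-n-3}\gamma^m\le\gamma^m/8.$$

If $U$ is an $N$-clique, a union bound over missed vertices gives
$$1\ge\nu(U)/N^{2m}\ge1-Ne^{-2m/N}\ge7/8.$$
Therefore $\frac78J\le W^*/\gamma^m\le J+\frac18$. The ratio $W^*/(2^\rho\gamma^m)$ is at least $7/8$ on yes-instances and at most $5/8$ on no-instances.

In polynomial time, compute a rational $\theta$ with $2^\theta/(2^\rho\gamma^m)\in[3/4,7/8]$. Take $b=3$ and apply Lemma 4. ∎

**Lemma 8.** *$\mathrm{MMAP}(\mathcal H)$ is in SBEXP for every $\mathcal H$.*

*Proof.* Let $\alpha$ be the number of ground SUM atoms, and put $p=\alpha+b+2$. Multiply the weight of each world by $2^{p-\theta}$, and round upward to an integer with error at most 2. This takes exponential time per world. For constant $q$, let $\widetilde W(q)$ be the sum of these integers over the worlds extending $q$.

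By Lemma 1, on yes-instances some $\widetilde W(q)$ is at least $2^p$. On no-instances all are at most $(1-2^{-b-1})2^p$. Put $j=2^{b+1}(|\mathcal Q|+1)$. The sum $\sum_q\widetilde W(q)^j$ over the $2^{|\mathcal Q|}$ constant assignments counts the accepting paths of an exponential-time machine. It is at least $2^{pj}$ in the first case and at most $2^{pj}/2$ in the second. ∎

**Theorem 1 (*Proof*):** For $d=0$, guess a constant $q$ and compute the rational number $\log W(q)$. Satisfiability gives NP-hardness. For $d\ge1$ and for part (c), Lemmas 1–3 give the upper bounds: guess a constant $q$ and evaluate $\log W(q)$ within $2^{-b-2}$. Lemmas 4 and 6 give the lower bounds. Part (b) is Lemmas 7 and 8. ∎

### 3.5 The SOM-R Condition Is Necessary

An $\mathrm{NP}^{\mathrm{PP}}$ oracle can simulate a ground MMAP solver. It does so exactly for rational potentials (Park, 2002), and to $b$ bits for binary weights by Lemma 3. The next corollary therefore covers every polynomial-time lifting procedure with access to such a solver. The procedure may rewrite formulas, add predicates and call the solver many times.

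**Corollary 1.** *Assume that the counting hierarchy does not collapse. For the MLNs of Definition 2, a $b$-optimal constant assignment can be found in polynomial time with an $\mathrm{NP}^{\mathrm{PP}}$ oracle iff $|\mathcal H|\le1$, that is, iff $\mathcal H$ makes every class SOM-R.*

*Proof.* If $|\mathcal H|\le1$, apply the SOM-R rule of Sharma et al. to every class and solve the ground problem.

For the converse, we first show that finding assignments decides $\mathrm{MMAP}(\mathcal H)$. Add a propositional MAX predicate $P$ and replace each formula $f$ by $P\wedge f$. Add the formula $\neg P$ with weight $w$. When $P$ is false, the objective is $2^{\alpha+w}$, where $\alpha$ counts the ground SUM atoms. Choose $w$ so that
$$1-\tfrac58\,2^{-b}\le2^{\alpha+w-\theta}\le1-\tfrac38\,2^{-b}.$$
A $(b+2)$-optimal assignment then makes $P$ true on yes-instances and false on no-instances.

If $|\mathcal H|\ge2$, the problem is $\mathrm C_2\mathrm P$-hard by Theorem 1. The assumed algorithm would give $\mathrm C_2\mathrm P\subseteq\mathrm{PH}^{\mathrm{PP}}$. Toda's theorem relative to a PP-complete oracle then gives
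$$\mathrm C_3\mathrm P\subseteq\mathrm{PP}^{\mathrm{PH}^{\mathrm{PP}}}\subseteq\mathrm P^{\mathrm C_2\mathrm P}.$$
Hence $\mathrm C_4\mathrm P=\mathrm C_3\mathrm P$, and the hierarchy collapses. ∎

## 4 HOW MANY CONSTANTS ARE NEEDED

### 4.1 Motivation

Corollary 1 is evidence against efficient reductions to $\mathrm{polylog}(m)$ constants, but it leaves room for smaller savings. We now measure these without complexity assumptions.

Let $M$ be any MLN with a SOM class $X$ of size $m$. The other classes need not be SOM. As in Sharma et al., we ground them, so that all predicates become unary or propositional. Suppose there are $h$ propositional and $r$ unary SUM predicates. The class is SOM-R iff $h=0$ or $r=0$.

In this section $q$ ranges over extreme assignments. Let $s\in\{0,1\}^h$ assign the propositional SUM atoms, and let $t\in\{0,1\}^r$ assign the SUM atoms of one constant. Let $\tau(q,s,t)$ list the truth values of the formulas at that constant. Let $\psi(q,s,t)$ be the product of their potentials, after dividing the weights of formulas without $X$ by $m$. Then
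$$W(q)=\sum_sg(q,s)^m,\qquad g(q,s)=\sum_t\psi(q,s,t).\tag{6}$$
Put $F=\max_{q,s}g(q,s)$. This is the MMAP value of a one-constant network in which $s$ is also maximized, so it takes one ground solver call.

**Definition 3.** (Black-Box Rule) A *rule with $k$ constants* is given the predicates, the weights, $m$, $b$, $F$, and which formulas contain $X$. From these it chooses a nonnegative function $\Psi$, and replaces the objective by
$$W'(q)=\sum_{s,t_1,\dots,t_k}\Psi\big(q,s,t_1,\dots,t_k,\tau(q,s,t_1),\dots,\tau(q,s,t_k)\big).$$
It is *$b$-accurate* on $M$ if every maximizer of $W'$ is $b$-optimal for $M$.

The SOM-R rule has $k=1$, with $\Psi=\psi$ when $h=0$ and $\Psi=\psi^m$ when $r=0$. The definition also allows arbitrary reweighting, arbitrary couplings among the remaining ground formulas, and any number of new SUM atoms, which can be summed into $\Psi$. There is no limit on computation. A rule may not add MAX atoms or otherwise look inside the formulas.

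**Theorem 2.** *Let $m\ge2$.*

*(a) There is a rule with $k=\min\{m,\lceil\sqrt{2m(b+h+2)}\,\rceil\}$ constants that is $b$-accurate on every $M$.*

*(b) For every $k<m$ there are $b,h=O(k^2/m+\log m)$ and $r=O(\log m)$ such that each rule with $k$ constants fails to be $b$-accurate on some $M$ with these parameters. This $M$ has one MAX predicate and one formula, of weight 1.*

### 4.2 A Square-Root Rule for SOM Classes

We use the low-degree approximation of $x^m$ due to Newman and Rivlin (1976), in the form given by Sachdeva and Vishnoi (2014).

**Theorem 2(a) (*Proof*):** Let $S$ be a sum of $m$ independent uniform signs, and let $T_j$ be the Chebyshev polynomials. Since $\cos^m\vartheta=\mathbb E\cos(S\vartheta)$, we have $x^m=\mathbb E\,T_{|S|}(x)$. Define
$$p(x)=\mathbb E\big(T_{|S|}(x)\,[\,|S|\le k\,]\big)=\sum_{j=0}^kc_jx^j.$$
On $[-1,1]$, the error $|p(x)-x^m|$ is at most $\Pr(|S|>k)$. This is zero if $k=m$. Otherwise Hoeffding's inequality bounds it by $2e^{-k^2/(2m)}\le2^{-b-h-1}$.

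Take
$$\Psi=C_0+\sum_{j=0}^kc_jF^{-j}\,2^{-r(k-j)}\prod_{i=1}^j\psi(q,s,t_i),$$
with $C_0$ large enough to make $\Psi$ positive for all truth values of the formulas. Summing gives
$$W'(q)=C_1+\sum_sp\big(g(q,s)/F\big),$$
where $C_1$ does not depend on $q$. By (6), $W'(q)-C_1$ is within $2^{-b-1}$ of $W(q)/F^m$. Any maximizer of $W'$ therefore has $W(q)\ge W^*-2^{-b}F^m$. Since $W^*\ge F^m$, it is $b$-optimal. ∎

### 4.3 The Matching Lower Bound

Fix $k<m$. Let $L=2^r$ satisfy $2m^2\le L<4m^2$. For a row $x\in\{0,1\}^L$ with $|x|$ ones, define
$$G(x)=\Big(\frac{L+|x|}{2L}\Big)^m,\qquad\delta=\frac{e^{-18(k+1)^2/m}}{2(m+1)^3}.$$

#### 4.3.1 Two Distributions That Look Alike

**Objective:** Find two distributions on rows that $G$ separates but no $k$ entries do.

**Lemma 9.** *Every polynomial of degree at most $k$ differs from $G$ by at least $\delta$ somewhere on $\{0,1\}^L$.*

*Proof.* Let the largest difference be $\epsilon$. Average the polynomial over permutations of the coordinates (Minsky and Papert, 1969). This gives a polynomial $p$ of degree at most $k$ in $y=2|x|/L-1$. Thus
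$$e(y)=\big((3+y)/4\big)^m-p(y)$$
has absolute value at most $\epsilon$ on a grid of spacing $2/L$ in $[-1,1]$.

We pass to the whole interval as in Ehlich and Zeller (1964). Markov's inequality for polynomials states that $\|e'\|_\infty\le m^2\|e\|_\infty$ on $[-1,1]$. Hence $\|e\|_\infty\le\epsilon+(m^2/L)\|e\|_\infty$, and so $\|e\|_\infty\le2\epsilon$.

Put $j=k+1\le m$. The Fourier coefficient of $p(\cos\vartheta)$ at frequency $j$ is zero. That of $((3+\cos\vartheta)/4)^m$ is $\Pr(S=j)$, where $S$ is now a sum of $m$ independent steps $-1,0,1$ with probabilities $\frac18,\frac34,\frac18$. Therefore $2\epsilon\ge\Pr(S=j)$.

Consider the step counts
$$n_-=\lfloor(m-j)/8\rfloor,\qquad n_+=n_-+j,\qquad n_0=m-n_--n_+.$$
They are nonnegative, and each is within $j$ of its mean. They occur with probability at least $(m+1)^{-3}e^{-m\,\mathrm{KL}}$, where KL is the divergence, in nats, of their frequencies from the step distribution (Cover and Thomas, 2006, Theorem 11.1.4). Bounding KL by the $\chi^2$-divergence gives
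$$m\,\mathrm{KL}\le\big(8+\tfrac43+8\big)j^2/m\le18j^2/m.$$
Hence $\Pr(S=j)\ge2\delta$. ∎

**Lemma 10.** *There are distributions $\mu_+,\mu_-$ on $\{0,1\}^L$ such that:*

1. *every point has probability at least $\lambda=2^{-L-1}$ under both;*
2. *every polynomial of degree at most $k$ has the same mean under both;*
3. $\mathbb E_{\mu_+}G-\mathbb E_{\mu_-}G\ge\delta$.

*Proof.* By Lemma 9 and linear programming duality, some function $\chi$ with $\sum_x|\chi(x)|=1$ is orthogonal to all polynomials of degree at most $k$ and has $\sum_x\chi(x)G(x)\ge\delta$. Orthogonality to constants gives its positive and negative parts mass $1/2$ each. Add half the uniform distribution to each part. ∎

#### 4.3.2 From Values to Assignments

**Objective:** Show that a rule cannot even put two assignments in the right order.

Lemma 9 is not enough for this, because a rule need not approximate the objective. We need a bound on polynomials that have only the right sign. Bouland et al. (2017) obtain such bounds by composing a Boolean function with a gapped majority. Here the sum over $s$ plays the role of the majority, and we analyze it by hypercontractivity.

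Consider independent finite random variables whose outcomes all have probability at least $\lambda$. If $D$ is a sum of functions of at most $k$ of them each, then
$$\|D\|_4^4\le(9/\lambda)^k\|D\|_2^4\tag{7}$$
(O'Donnell, 2014, Theorem 10.21). The following consequence is standard.

**Lemma 11.** *For such $D$, if $\Pr(D\le0)<\frac14(\lambda/9)^k$, then $\mathbb ED>0$.*

*Proof.* The hypothesis implies $D\not\equiv0$. Hölder's inequality gives $\|D\|_2^6\le\|D\|_1^2\|D\|_4^4$. With (7), this yields $\|D\|_2^2\le(9/\lambda)^k\|D\|_1^2$. By Cauchy–Schwarz, the negative part of $D$ has mean at most $\|D\|_2\Pr(D\le0)^{1/2}<\|D\|_1/2$. ∎

**Theorem 2(b) (*Proof*):** Put $b=\lceil\log(4/\delta)\rceil$. Let $h$ be the least integer with
$$N:=2^h-1\ge4m(L+3)/\delta^2.$$
Both $b$ and $h$ are $O(k^2/m+\log m)$.

*The family of MLNs.* Take one MAX predicate $Q(X)$, together with $h$ propositional and $r$ unary SUM predicates. Take one formula of weight 1 that mentions all of them. Its truth table has a row $x_{q,s}\in\{0,1\}^L$ for each $q\in\{0,1\}$ and $s\in\{0,\dots,N\}$. Fix the two rows with $s=0$ to be all ones, and leave the others free. Then $F=2L$ throughout the family, and
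$$W(q)/F^m=1+\sum_{s=1}^NG(x_{q,s}).$$

Suppose a rule with $k$ constants is $b$-accurate on the whole family. It receives the same data for every member, so it uses the same $\Psi$. Each summand of $W'(q)$ depends on at most $k$ table entries. Hence $D=W'(1)-W'(0)$ is a multilinear polynomial of degree at most $k$ in the table.

*Two random tables.* Under $P_1$, draw the free rows independently, from $\mu_+$ for $q=1$ and from $\mu_-$ for $q=0$. Under $P_0$, exchange the two distributions. The mean of a monomial factors over the rows, so Lemma 10 gives
$$\mathbb E_{P_1}D=\mathbb E_{P_0}D.\tag{8}$$

Under $P_1$, the quantity $(W(1)-W(0))/F^m$ has mean at least $\delta N$. It is a sum of $2N$ independent terms, each in an interval of length 1. By Hoeffding's inequality, it exceeds $\delta N/2$ except with probability at most
$$e^{-\delta^2N/4}\le e^{-m(L+3)}<\tfrac14(\lambda/9)^k.$$
When it exceeds $\delta N/2$, the bound $W(1)\le2NF^m$ gives $W(0)<(1-\delta/4)W(1)$. Then $q=0$ is not $b$-optimal, and accuracy forces $D>0$.

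Lemma 11, with the rows as the independent variables, gives $\mathbb E_{P_1}D>0$. The same argument for $-D$ under $P_0$ gives $\mathbb E_{P_0}D<0$. This contradicts (8). ∎

**Corollary 2.** *A black-box rule whose maximizers are exact MMAP solutions for every $M$ needs $m$ constants. Moreover, there is an absolute constant $C$ such that, for $b\ge C\log m$, the number of constants needed for $b$-accuracy on all $M$ with $h\le b$ is $\Theta(\min\{m,\sqrt{mb}\})$.*

*Proof.* An exact rule is $b$-accurate for every $b$, so Theorem 2(b) excludes all $k<m$. The upper bound in the second claim is Theorem 2(a). For the lower bound, suppose $k<\min\{m,c\sqrt{mb}\}$. If $c>0$ is small enough and $C$ is large enough, the accuracy and the value of $h$ in Theorem 2(b) are both at most $b$. The rule then fails on that family. ∎

## 5 CONCLUSION

The gap between SOM and SOM-R reflects a real difference in difficulty. When every class is SOM and domain sizes are in binary, each additional nested latent scope raises $b$-bit MMAP by one level of the counting hierarchy. Incomparable scopes make it NEXP-hard. Black-box rules can still shrink a general SOM class if they give up exactness, but in the worst case only to about the square root of its size.

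Both lower bounds let the formulas vary, so they do not show that any one fixed theory is hard. The square-root rule bounds the number of constants, and we make no claim about its running time on a ground solver. It remains open whether adding MAX atoms can beat the square root, and how far several classes with incomparable latent scopes can be reduced at once.
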